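# A Short Completeness Proof for Dynamic Possibilistic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Boldrin and Sossai that the Gentzen calculi DPL and DPL\* are sound and complete for their semantics of possibility distributions. One induction shows that every formula splits into finitely many classical cases, in each of which it is provably equivalent to a numerical constant. Completeness then follows from a single use of the completeness of classical logic, which the original argument also uses. The propositional and predicative systems are treated together, and no calculation with normal forms is needed. The proof also shows that the distributivity axioms of both calculi are redundant.

## 1 INTRODUCTION

Possibilistic logic attaches degrees of necessity to classical formulae [Dubois, Lang and Prade 94], while many-valued logic in the style of [Pavelka 79] has constants for degrees and computes with them. Dynamic Possibilistic Logic [Boldrin and Sossai 95] joins the two: its atoms are two-valued, it has a constant for each real number in $[0,1]$, and its connective $\otimes$ combines possibility distributions by the Łukasiewicz product. The main result of that paper is soundness and completeness, for the propositional calculus DPL (its theorem 5) and the predicative calculus DPL\* (its theorem 8).

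The original argument has two stages. First, every formula is converted inside the calculus into a conjunction of weighted formulae $\alpha\to L$. This shape must be restored after each negation, product and quantifier. The paper states four technical lemmas for the purpose, and leaves their proofs, with those of the normal form theorems, to a companion text. Second, an induction on the number of conjuncts, which uses classical completeness, derives the valid entailments between normal forms.

In the present paper one observation replaces both stages. Since atoms are two-valued, a formula takes finitely many values, and classical conditions determine which one it takes. For instance, $(\alpha\to p)\otimes(\beta\to q)$ has the values
$$1,\qquad 1-\beta,\qquad 1-\alpha,\qquad \max(0,1-\alpha-\beta)$$
in the four cases determined by $p$ and $q$. The calculus can verify such a table row by row, because within a row the connectives act only on numbers. Once this is done, what remains is to derive one classically valid disjunction.

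The ingredients have well-known ancestors. Deriving the value of a formula case by case is the method of [Kalmár 35], and evaluating connectives on constants is Pavelka's device. The description of a minimum by "some instance has this value, and all instances have at least this value" is familiar from finitely-valued quantification theory [Rosser and Turquette 52], [Hähnle 98]. Our contribution is to show that these ideas suffice inside DPL and DPL\*, although contraction is restricted there and the constants form a continuum.

A related calculus for general t-norms, again with distributivity axioms, appears in [Benferhat and Sossai 98], where one worked example splits into Boolean cases. That paper refers to [Boldrin and Sossai 97] for its proofs. We have not been able to consult the latter or the companion text, so our comparison is with the argument as laid out in [Boldrin and Sossai 95].

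Sections 2 and 3 give the definitions and statements, and section 4 gives all the proofs. The only result we import is classical completeness, stated in section 4.

## 2 THE PROPOSITIONAL SYSTEM

### 2.1 THE SEMANTICS

Formulae are built from atomic propositions and constants $\alpha\in[0,1]$ by $\neg$, $\&$ and $\otimes$. Three further connectives are abbreviations (we write $\wp$ for "par"):
$$A\to B=\neg(A\otimes\neg B),\qquad A\oplus B=\neg(\neg A\,\&\,\neg B),\qquad A\,\wp\,B=\neg(\neg A\otimes\neg B).$$
The set $\mathcal L_1$ consists of the formulae with no constants other than $0$ and $1$. We call a formula *classical* if it is built from atoms and $1$ by $\neg$ and $\&$. Classical formulae belong to $\mathcal L_1$ and are closed under $\oplus$, which is their ordinary disjunction.

A *frame* $F=\langle W,V_0\rangle$ consists of a nonempty set $W$ and a subset $V_0(p)\subseteq W$ for each atom $p$. A *possibility distribution* is a function $\pi:W\to[0,1]$. Put $a\times b=\max(0,a+b-1)$. Order and operations on distributions are pointwise, numbers are identified with constant distributions, and ${\downarrow}f=\{\pi:\pi\le f\}$.

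**Def. 1** *In a frame $F$, formulae denote the following sets of distributions:*
$$\begin{aligned}
\|p\|&=\{\pi:\pi(w)=0\text{ for all }w\notin V_0(p)\},\\
\|\alpha\|&={\downarrow}\alpha,\\
\|\neg A\|&=\{\pi:\pi\times\rho=0\text{ for all }\rho\in\|A\|\},\\
\|A\,\&\,B\|&=\|A\|\cap\|B\|,\\
\|A\otimes B\|&=\{\pi\times\rho:\pi\in\|A\|,\ \rho\in\|B\|\}.
\end{aligned}$$
*Let $U_F(A)$ be the supremum of $\|A\|$. For finite multisets $\Gamma,\Delta$, the sequent $\Gamma\vdash\Delta$ is valid, written $\Gamma\models\Delta$, if in every frame*
$$U_F\Big(\bigotimes_{A\in\Gamma}A\Big)\le U_F\Big(\mathop{\wp}_{B\in\Delta}B\Big).$$
*The empty product is $1$ and the empty par is $0$.*

The clause for $p$ says that $V_0(p)$ has necessity $1$.

**Def. 2** *A point is a pair $s=(F,w)$ with $w\in W$. The value $v_s(p)$ is $1$ if $w\in V_0(p)$ and $0$ otherwise, and*
$$\begin{aligned}
v_s(\alpha)&=\alpha, & v_s(A\,\&\,B)&=\min(v_s(A),v_s(B)),\\
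v_s(\neg A)&=1-v_s(A), & v_s(A\otimes B)&=v_s(A)\times v_s(B).
\end{aligned}$$

If $A$ and $B$ have values $a$ and $b$, then $A\oplus B$, $A\,\wp\,B$ and $A\to B$ have values $\max(a,b)$, $\min(1,a+b)$ and $\min(1,1-a+b)$. On classical formulae $v_s$ is an ordinary two-valued valuation, and every such valuation arises from a point.

**Theorem 1** *For every formula $A$ and point $s=(F,w)$, we have $U_F(A)(w)=v_s(A)$.*

This fact and its predicative version are due to Boldrin and Sossai. We reprove them in section 4.

### 2.2 THE PROOF SYSTEM DPL

We recall the calculus. Both sides of a sequent are multisets, so exchange is implicit. A numerical expression inside a formula stands for the constant with that value. The suffixes L and R distinguish left and right rules.

**Structural rules:**
$$\text{id) }A\vdash A\qquad\qquad \text{cut) }\frac{\Gamma\vdash B,\Delta\quad\Gamma',B\vdash\Delta'}{\Gamma,\Gamma'\vdash\Delta,\Delta'}$$
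$$\text{w) }\frac{\Gamma\vdash\Delta}{\Gamma,A\vdash\Delta}\quad\frac{\Gamma\vdash\Delta}{\Gamma\vdash A,\Delta}\qquad\qquad \text{abs) }\frac{\Gamma,B\vdash L,\Delta}{\Gamma,B\vdash L\otimes B,\Delta}\quad(L\in\mathcal L_1)$$

**Logical rules:**
$$\begin{array}{lll}
\&)&\dfrac{\Gamma,A\vdash\Delta}{\Gamma,A\&B\vdash\Delta}\quad\dfrac{\Gamma,B\vdash\Delta}{\Gamma,A\&B\vdash\Delta}&\dfrac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta'}{\Gamma\vdash A\&B,\Delta,\Delta'}\\[3ex]
\otimes)&\dfrac{\Gamma,A,B\vdash\Delta}{\Gamma,A\otimes B\vdash\Delta}&\dfrac{\Gamma\vdash A,\Delta\quad\Gamma'\vdash B,\Delta'}{\Gamma,\Gamma'\vdash A\otimes B,\Delta,\Delta'}\\[3ex]
\oplus)&\dfrac{\Gamma,A\vdash\Delta\quad\Gamma,B\vdash\Delta}{\Gamma,A\oplus B\vdash\Delta}&\dfrac{\Gamma\vdash A,\Delta}{\Gamma\vdash A\oplus B,\Delta}\quad\dfrac{\Gamma\vdash B,\Delta}{\Gamma\vdash A\oplus B,\Delta}\\[3ex]
\wp)&\dfrac{\Gamma,A\vdash\Delta\quad\Gamma',B\vdash\Delta'}{\Gamma,\Gamma',A\,\wp\,B\vdash\Delta,\Delta'}&\dfrac{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\,\wp\,B,\Delta}\\[3ex]
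\to)&\dfrac{\Gamma\vdash A,\Delta\quad\Gamma',B\vdash\Delta'}{\Gamma,\Gamma',A\to B\vdash\Delta,\Delta'}&\dfrac{\Gamma,A\vdash B,\Delta}{\Gamma\vdash A\to B,\Delta}\\[3ex]
\neg)&\dfrac{\Gamma\vdash A,\Delta}{\Gamma,\neg A\vdash\Delta}&\dfrac{\Gamma,A\vdash\Delta}{\Gamma\vdash\neg A,\Delta}\\[3ex]
1)&\dfrac{\Gamma\vdash\Delta}{\Gamma,1\vdash\Delta}&\Gamma\vdash1,\Delta\\[3ex]
0)&\Gamma,0\vdash\Delta
\end{array}$$

**Distributivity:**
$$(A\otimes C)\,\&\,(B\otimes C)\vdash(A\,\&\,B)\otimes C$$

**Numerical rules:**
$$\text{S}')\ \ \beta\vdash\alpha\ \ (\beta\le\alpha)\qquad\quad \otimes\text{def)}\ \ \alpha\otimes\beta\dashv\vdash\alpha\times\beta\qquad\quad \neg\text{def)}\ \ \neg\alpha\vdash1-\alpha$$

Our proof rests on the following notion.

**Def. 3** *A table for $A$ is a finite family of rows $(L_i,\alpha_i)$, with $L_i$ classical and $\alpha_i\in[0,1]$, such that:*

*(a) for each $i$, the sequents $L_i,A\vdash\alpha_i$ and $L_i,\alpha_i\vdash A$ are derivable;*

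*(b) at every point, at least one $L_i$ is true.*

The cases $L_i$ may overlap or be unsatisfiable. Condition (b) is semantic, so checking it requires no derivations.

**Theorem 2** *Every formula has a table in DPL.*

From this we obtain the main theorem.

**Theorem 3** *A sequent $\Gamma\vdash\Delta$ is derivable in DPL if and only if $\Gamma\models\Delta$.*

## 3 THE PREDICATIVE SYSTEM

### 3.1 THE SEMANTICS

Atoms now have the form $R(t_1,\dots,t_n)$, where the terms are variables or individual constants. We allow $\forall x$ in all formulae, including classical ones, and write $\exists xA$ for $\neg\forall x\neg A$.

A nonempty domain $D$ and an assignment $\sigma$ of variables in $D$ determine a frame. Its worlds are the classical structures on $D$, and $V_0(P)$ is the set of those that satisfy the atom $P$ under $\sigma$. Def. 1 then gives $\|A\|_{D,\sigma}$ and $U_{D,\sigma}(A)$, with the additional clause
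$$\|\forall xA\|_{D,\sigma}=\bigcap_{u\in D}\|A\|_{D,\sigma[x/u]}.$$
A sequent is valid if the inequality of Def. 1 holds for all $D$ and $\sigma$. For closed formulae $\sigma$ is irrelevant, and this is the definition of Boldrin and Sossai.

A *point* is now a triple $s=(D,\sigma,w)$, with $w$ a structure on $D$. We put $s[x/u]=(D,\sigma[x/u],w)$ and extend Def. 2 by
$$v_s(\forall xA)=\inf_{u\in D}v_{s[x/u]}(A).$$
Thus $\exists$ is evaluated by a supremum, and classical formulae again have their usual truth values.

**Theorem 4** *For every formula $A$ and point $s=(D,\sigma,w)$, we have $U_{D,\sigma}(A)(w)=v_s(A)$.*

### 3.2 THE PREDICATIVE PROOF SYSTEM DPL\*

DPL\* has the rules of DPL and the following ones. As usual, $t$ must be free for $x$ in $A$, and bound variables may be renamed.

**Logical rules** (in $\star$, $x$ is not free in $\Gamma,\Delta$):
$$\forall)\quad\frac{\Gamma,A(t)\vdash\Delta}{\Gamma,\forall xA(x)\vdash\Delta}\qquad\frac{\Gamma\vdash A(x),\Delta}{\Gamma\vdash\forall xA(x),\Delta}\ \star$$
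$$\exists)\quad\frac{\Gamma,A(x)\vdash\Delta}{\Gamma,\exists xA(x)\vdash\Delta}\ \star\qquad\frac{\Gamma\vdash A(t),\Delta}{\Gamma\vdash\exists xA(x),\Delta}$$

**Distributivity** ($x$ not free in $C$):
$$(\forall xA)\otimes C\dashv\vdash\forall x(A\otimes C)$$

**Theorem 5** *Every formula $A$ has a table in DPL\* whose free variables are among those of $A$.*

**Theorem 6** *A sequent $\Gamma\vdash\Delta$, closed or not, is derivable in DPL\* if and only if $\Gamma\models\Delta$.*

The proof has two by-products. The second recovers theorems 4 and 7 of [Boldrin and Sossai 95].

**Corollary** *In both DPL and DPL\*:*

1. *The same sequents are derivable if we delete the distributivity axioms and replace* abs) *by the axioms $L\vdash L\otimes L$ for classical $L$.*
2. *Every formula $A$ is interderivable with a finite $\&$-conjunction of formulae $\beta_i\to M_i$, where the $M_i$ are classical, and are closed if $A$ is.*

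## 4 PROOFS OF THEOREMS

We treat the two systems together. For DPL, omit the quantifier cases.

**Proof of theorems 1 and 4.** Let $f_A$ be the distribution $w\mapsto v_s(A)$, with the other components of $s$ fixed. We show by induction that $\|A\|={\downarrow}f_A$.

For atoms and constants this is the definition. For $\&$ and $\forall$, use $\bigcap_i{\downarrow}f_i={\downarrow}\inf_i f_i$. For $\neg$, note that $\pi\times\rho=0$ for all $\rho\le f$ exactly when $\pi\le1-f$. For $\otimes$, monotonicity puts every product of members of ${\downarrow}f$ and ${\downarrow}g$ in ${\downarrow}(f\times g)$. Conversely, every distribution $h\le f\times g$ is such a product, since
$$\min(f,\,1-g+h)\times g=\min(f\times g,\,h)=h.\qquad\square$$

Define the *weight* of $\Gamma\vdash\Delta$ at $s$ to be $g+d$, where
$$g=\sum_{A\in\Gamma}(1-v_s(A)),\qquad d=\sum_{B\in\Delta}v_s(B).$$
The product of $\Gamma$ has value $\max(0,1-g)$ and the par of $\Delta$ has value $\min(1,d)$. Hence *a sequent is valid exactly when its weight is at least $1$ at every point.*

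**Lemma 1 (soundness)** *Every derivable sequent is valid.*

**Proof.** We assume that the premises of a rule are valid and check the weight of its conclusion at a point $s$.

- The axioms id), 1R) and 0) and the numerical axioms are immediate. The distributivity axioms hold because $a\mapsto a\times c$ is continuous and nondecreasing, and so preserves nonempty infima.
- The rules w), ¬), 1L), &L), ⊕R), ∀L) and ∃R) do not decrease the weight.
- In &R) and ⊕L), the new formula has the value of one of its two components. The conclusion weighs at least as much as the corresponding premise.
- In cut), ⊗R), ℘L) and →L), premises of weights $m$ and $n$ give a conclusion of weight at least $m+n-1$.
- The rules ⊗L), ℘R) and →R) replace two summands $a,b$ by $\min(1,a+b)$. Either the weight is unchanged or the new summand is $1$.
- In abs), $v_s(L)$ is $0$ or $1$. In the first case the weight is unchanged. In the second, $B$ and $L\otimes B$ together contribute $1$.
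- In ∀R) and ∃L), the side formulae contribute the same amount at all points $s[x/u]$. The weight of the conclusion at $s$ is therefore the infimum of the weights of the premise at these points. □

We use classical completeness in the following form ([Gödel 30], [Gentzen 35]; see [Takeuti 87]).

> If a classical formula $N$ is true at every point, then $\vdash N$ is derivable in Gentzen's calculus LK.

Here LK acts on classical formulae. It consists of id), cut), w), ¬), &L), the axiom $\vdash1$, the rules ∀) in the predicative case, contraction on both sides, and the rule which infers $\Gamma\vdash L\,\&\,M,\Delta$ from $\Gamma\vdash L,\Delta$ and $\Gamma\vdash M,\Delta$.

**Lemma 2** *Classical formulae can be contracted on either side of any sequent. If a classical formula $N$ is true at every point, then $\vdash N$ is derivable.*

**Proof.** Let $L$ be classical. From $L\vdash L$, abs) gives $L\vdash L\otimes L$. So $\Gamma,L,L\vdash\Delta$ yields $\Gamma,L\vdash\Delta$ by ⊗L) and cut. From $\Gamma\vdash L,L,\Delta$ we obtain $\Gamma,\neg L,\neg L\vdash\Delta$. Contracting $\neg L$ and cutting with $\vdash\neg L,L$ gives $\Gamma\vdash L,\Delta$.

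The last rule of LK is &R) followed by contractions. Thus every LK derivation can be reproduced in our calculus. □

**Proof of theorems 2 and 5.** First, the connectives can be evaluated on constants:
$$\alpha\otimes\beta\dashv\vdash\alpha\times\beta,\qquad\alpha\,\&\,\beta\dashv\vdash\min(\alpha,\beta),\qquad\neg\alpha\dashv\vdash1-\alpha.\tag{1}$$
The first is ⊗def), and the second follows from S′) and &). One half of the third is ¬def). For the other half, ⊗R), ⊗def) and cut give $1-\alpha,\alpha\vdash0$; cut this with the axiom $0\vdash$ and apply ¬R).

We now construct tables by induction on the formula. The condition on free variables is evident at each step.

*A constant $\alpha$.* Take the single row $(1,\alpha)$, using id) and w).

*An atom $P$.* Take the rows $(P,1)$ and $(\neg P,0)$. The sequents $P,P\vdash1$ and $\neg P,0\vdash P$ are axioms. The sequents $P,1\vdash P$ and $\neg P,P\vdash0$ follow from id), w) and ¬L).

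In the remaining cases, let $(L_i,\alpha_i)_{i\in I}$ and $(M_j,\beta_j)_{j\in J}$ be tables for $A$ and $B$.

*The formula $\neg A$.* Take the rows $(L_i,1-\alpha_i)$. The rules ¬) turn the sequents in (a) into $L_i,\neg\alpha_i\vdash\neg A$ and $L_i,\neg A\vdash\neg\alpha_i$. Now cut with (1). Condition (b) is unchanged.

*The formulae $A\,\&\,B$ and $A\otimes B$.* For all $i,j$, take the case $K=L_i\,\&\,M_j$, with the value $\min(\alpha_i,\beta_j)$ or $\alpha_i\times\beta_j$ respectively. These cases satisfy (b). By &L) we have $K,A\vdash\alpha_i$ and $K,B\vdash\beta_j$. Hence
$$K,\ A\,\&\,B\vdash\alpha_i\,\&\,\beta_j\qquad\text{and}\qquad K,\ A\otimes B\vdash\alpha_i\otimes\beta_j.$$
The first follows by &L) and &R). The second follows by ⊗R), ⊗L) and contraction of $K$ (lemma 2). Interchanging $A,B$ with $\alpha_i,\beta_j$ gives the converse sequents. Now cut with (1).

*The formula $\forall xA$.* Take the rows
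$$\big((\exists xL_i)\,\&\,(\forall xN_i),\ \alpha_i\big),\qquad\text{where}\quad N_i=\bigoplus_{k:\ \alpha_k\ge\alpha_i}L_k.$$
From $L_i,A\vdash\alpha_i$, the rule ∀L) followed by ∃L) gives
$$\exists xL_i,\ \forall xA\vdash\alpha_i.$$
Whenever $\alpha_k\ge\alpha_i$, cutting $L_k,\alpha_k\vdash A$ with S′) gives $L_k,\alpha_i\vdash A$. So $N_i,\alpha_i\vdash A$ by ⊕L), and ∀L) followed by ∀R) gives
$$\forall xN_i,\ \alpha_i\vdash\forall xA.$$
In both uses of a starred rule, $x$ is not free in the side formulae. Applying &L) to these two sequents proves (a).

For (b), fix a point $s$. By (b) for $A$, some $\exists xL_i$ is true at $s$. Choose such an $i$ with $\alpha_i$ least. For each $u\in D$, some $L_k$ is true at $s[x/u]$. Then $\exists xL_k$ is true at $s$, so $\alpha_k\ge\alpha_i$, and $N_i$ is true at $s[x/u]$. Thus $\forall xN_i$ is also true at $s$. □

**Proof of theorems 3 and 6.** Soundness is lemma 1. For completeness, suppose that $\Gamma\models\Delta$. Let $C$ be the $\otimes$-product of $1$, the members of $\Gamma$, and the negations of the members of $\Delta$. Apply ⊗R) to $\vdash1$, the sequents $A\vdash A$ for $A\in\Gamma$, and the sequents $\vdash\neg B,B$ for $B\in\Delta$. This derives
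$$\Gamma\vdash C,\Delta.\tag{2}$$
If $\Gamma\vdash\Delta$ has weight $m$ at $s$, then $v_s(C)=\max(0,1-m)$. So $C$ has value $0$ at every point.

Take a table $(L_i,\alpha_i)$ for $C$. If $L_i$ is true at some point $s$, soundness applied to $L_i,\alpha_i\vdash C$ gives $\alpha_i\le v_s(C)=0$. By (b), the classical disjunction
$$N=\bigoplus_{i:\ \alpha_i=0}L_i$$
is therefore nonempty and true at every point. Lemma 2 gives $\vdash N$, while (a) and ⊕L) give $N,C\vdash0$. Cutting this last sequent with $\vdash N$, with (2) and with $0\vdash$ yields $\Gamma\vdash\Delta$. □

**Proof of the corollary.**

1. The new axioms are derivable in the original calculus. Conversely, every sequent derivable in the original calculus is valid. Our derivation of a valid sequent uses no distributivity axiom, and uses abs) only to obtain $L\vdash L\otimes L$ in lemma 2.

2. Take a table $(L_i,\alpha_i)$ for $A$ from theorem 2 or 5, and let $A'$ be the conjunction of the formulae $(1-\alpha_i)\to\neg L_i$. At a point where $L_i$ is false, the $i$-th conjunct has value $1$. Where $L_i$ is true, it has value $\alpha_i$, which is the value of $A$ by (a) and soundness. By (b), $A$ and $A'$ have the same value everywhere, so $A\dashv\vdash A'$ by completeness. □
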